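# Learning When Every Error Erases the Program

Claude

*Autonomous unpublished manuscript*

*In Suppes's register learning model an error erases the learner's program, and a new one is constructed at random. This article asks what can be learned in this way if the last $k\ge1$ errors are remembered. Stimuli are drawn independently from a fixed distribution, learning means that the proportion of errors tends to zero, and the distance between concepts is their probability of disagreement. The first part gives the background. The second shows that no class of Hausdorff dimension above $k$ is learnable, whatever finite set of reinforcing events is used. For nonatomic distributions, every class of Assouad dimension below $k$ is learnable with two kinds of negative reinforcement. With only one kind, the sharp bound is $\max(1,k-1)$. Remembering a single error adds nothing to the learnable classes. Finally, under a geometric distribution on words over two or more letters, every effective model of this sort whose programs always answer fails on some recursive concept.*

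The article has two parts. The first explains how the question arises from register learning models and relates it to earlier work. The second states the axioms and the main theorem, gives the proofs, and then returns to register machines.

## I. Background

### 1. Register Learning Models

The learner of Suppes (1989) assembles a register-machine program at random, keeps it while its responses are right, and erases it at the first error. Suppes regards total erasure as too severe an assumption. He also points out how little is known about feedback richer than "right" and "wrong." These remarks suggest a question. Suppose the program is still erased, but the learner remembers its last few errors, and the teacher may say a little more about each. How much does this restore?

The question would concern only speed if erasure already permitted every recursive concept to be learned, as Suppes's Theorem 8 asserts. His proof shows that a correct program is eventually constructed. It does not show that the program is kept. To escape infinite loops, his Axiom E3 lets each executed jump interrupt the run with a fixed probability $\beta>0$. The learner then guesses, with a probability $p$ that I take to lie strictly between 0 and 1.

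Until a jump is executed, neither the course of the program nor the response register depends on the stimulus. So on every trial the probability of error is at least the smallest of $\beta p$, $\beta(1-p)$, and the probabilities of the two categories. Read literally, the model learns no concept for which both categories have positive probability. Theorem 4 below shows that no effective change in the rule of interruption recovers all recursive concepts, even with memory of errors and richer reinforcement.

### 2. Hypothesis Sampling and Limited Memory

Resampling a hypothesis after each error goes back at least to Restle (1962). Trabasso and Bower (1966) and Gregg and Simon (1967) considered versions in which recent trials constrain the new hypothesis. These theories have finitely many hypotheses, and the issue is how soon the right one is found.

The closest mathematical work I know is that of Komarova and Rivin (2001) on the memoryless learner, again with finitely many hypotheses. They show that its speed is governed by the harmonic mean of the error probabilities. They also find a change of regime when those probabilities have a positive finite density at zero. This anticipates the critical dimension one found below for learners without memory.

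Memory limitations are also familiar in formal learning theory (Osherson, Stob, & Weinstein, 1986; Lange & Zeugmann, 1996). Recently Kleinberg, Mehrotra, Saberi, and Velegkas (2026) showed that a sliding window of examples does not improve the worst-case density attainable in language generation. In that literature the order of examples is adversarial. Here the examples are random and the window contains only errors, so the learner influences what it will remember. I have not found an earlier determination of what such a window is worth.

## II. Learning Theory for Erasure Models

### 1. Axioms and Main Theorem

Let $(X,\mu)$ be a standard probability space of stimuli, with $\mu$ fixed independently of the target. A *concept* is a measurable function $f:X\to\{0,1\}$. A *program* is represented by a measurable function $h:X\to[0,1]$ giving the probability of response 1. This allows for interruption and guessing. The error probability
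$$e(h,f)=\int|h-f|\,d\mu$$
is the $L^1$ distance, and all balls and dimensions refer to it.

Let $\mathcal R$ be a finite nonempty set of negative reinforcing events. A *record* is a triple in $X\times\{0,1\}\times\mathcal R$ or a special blank. A *memory* is a sequence of $k$ records.

**DEFINITION 1.** An *erasure model of span $k$* assigns measurably to each memory $w$ a distribution $Q(\cdot\mid w)$ on programs. With target $f$ it obeys the following axioms.

*Presentation Axiom.* Stimuli are independent with law $\mu$, and each is answered by an independent run of the current program.

*Retention Axiom.* A correct response changes nothing.

*Reinforcement Axiom.* After an error at $x$, the teacher chooses an event $\varrho\in\mathcal R$, possibly using $f$ and the whole history. The record $(x,f(x),\varrho)$ enters the memory and the oldest record leaves.

*Erasure Axiom.* After each error the program is erased and a new one is drawn from $Q(\cdot\mid w)$, where $w$ is the updated memory. The first program is drawn from the blank memory.

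The model is *plain* if $\mathcal R$ has one element. Apart from the detail that a program's first run is interleaved with its construction, a register learning model is plain and has span 0.

**DEFINITION 2.** Let $N_t$ be the number of errors in the first $t$ trials, and $T_n$ the trial of the $n$th error. A model *learns* $f$ if for some teacher $N_t/t\to0$ with probability one. It learns a class if it learns every member. It *fails* on $f$ if $\mathbb E T_n=O(n)$ for every teacher.

Failure excludes weaker senses of learning too. By Fatou's lemma it implies $\limsup N_t/t>0$ almost surely. By Markov's inequality it implies that the probability of error on trial $t$ does not tend to zero.

The *Assouad dimension* of a class is the infimum of those $s$ for which, for some constant $K$, every ball of radius $R$ in the class can be covered by $K(R/\varepsilon)^s$ balls of radius $\varepsilon$ whenever $\varepsilon<R$. It is at least the Hausdorff dimension.

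**THEOREM 1.** *Let $k\ge1$.*

*(a) Every class learned by a model of span $k$ has Hausdorff dimension at most $k$.*

*If $\mu$ is nonatomic, the following also hold.*

*(b) Every class of Assouad dimension less than $k$ is learned by some model of span $k$ with $|\mathcal R|=2$.*

*(c) Every class of Assouad dimension less than $\max(1,k-1)$ is learned by some plain model of span $k$.*

*(d) For each $d>\max(1,k-1)$ there is a class, of Hausdorff and Assouad dimension $d$, such that every plain model of span $k$ fails on one of its members.*

Thus, for $k\ge2$ and nonatomic $\mu$, the dimension below which all classes are learnable is exactly $k-1$ with plain reinforcement and exactly $k$ with any richer finite reinforcement. In this sense the first extra bit of feedback is worth one remembered error, and further bits are worth nothing.

### 2. The Limit Imposed by Erasure

For a probability measure $\pi$ on programs, define the potential
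$$U_s^\pi(f)=\int e(h,f)^{-s}\,\pi(dh).$$
Call a class *$s$-polar* if for some $\pi$ this potential is infinite at every member. The notion and the next lemma are standard in potential theory (see Evans, 1936; Mattila, 1995). I include the proof because the space is not Euclidean.

**LEMMA 1.** *A class of Hausdorff dimension less than $s$ is $s$-polar. An $s$-polar class has Hausdorff dimension at most $s$.*

*Proof.* For the first statement, cover the class, for each $n$, by balls with centers $h_{ni}$ and positive radii $r_{ni}$ such that $\sum_i r_{ni}^s\le2^{-n}$. Put mass $r_{ni}^s$ at $h_{ni}$. The total mass is finite, and each $n$ contributes at least 1 to the potential of every member. Now normalize.

For the second, let $s'>s$. If $\pi(B(f,r))\le r^{s'}$ for all small $r$, summing over dyadic shells gives $U^\pi_s(f)<\infty$. So every member is the center of arbitrarily small balls with $\pi(B(f,r))>r^{s'}$. By the basic covering lemma, any family of such balls with bounded radii has a disjoint subfamily whose fivefold enlargements cover the family. For that subfamily $\sum(10r)^{s'}\le10^{s'}$. Hence the class has finite $s'$-dimensional Hausdorff measure. ∎

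Given a model of span $k\ge1$, put $c=2|\mathcal R|+1$. Let $\lambda$ be the probability measure on records for which $c\lambda$ is the product of $\mu$ with counting measure, plus a unit mass at the blank. The *prior* of the model is
$$\pi=\int Q(\cdot\mid w)\,\lambda^k(dw).$$
It does not depend on the target.

**THEOREM 2.** *A model of span $k\ge1$ with prior $\pi$ fails on every $f$ with $U_k^\pi(f)<\infty$.*

*Proof.* Put
$$g(w)=c\int e(h,f)^{-1}\,Q(dh\mid w)\ \ge c.$$
By Jensen's inequality its norm $\Gamma$ in $L^k(\lambda^k)$ is finite. Let $z_i$ be the record of the $i$th error, with $z_i$ blank for $i\le0$, and let $w_i=(z_{i-k+1},\dots,z_i)$. The program drawn from $w_n$ has expected life $g(w_n)/c$. It therefore suffices to bound $\mathbb E g(w_n)$ uniformly in $n$.

Under program $h$, the stimulus of the next error has density $|h-f|/e(h,f)\le1/e(h,f)$. So, whatever the teacher does, given the history through error $i$,
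$$\text{the law of } z_{i+1}\text{ is at most } g(w_i)\lambda. \tag{1}$$
By induction the law of each $w_i$ is absolutely continuous with respect to $\lambda^k$. Thus $g(w_i)$ is almost surely finite and errors never cease. For $i<0$ the law of $z_{i+1}$ is at most $c\lambda$, so (1) holds there as well.

Let $g_M=g\mathbf 1_{\{g>M\}}$ and $\eta=\|g_M\|_k$. Choose $M\ge c$ so large that $k\eta\Gamma^{k-1}\le\frac12$. Call $i$ *large* if $i\ge0$ and $g(w_i)>M$. If $i$ is not large, the bound in (1) can be replaced by $M\lambda$.

Fix $n\ge0$ and cut the integers below $n$ into blocks of $k$, counting backwards. For $j\ge0$, let $A_j$ be the event that each of the first $j$ blocks contains a large index and the next block does not. These events partition the sample space. Put $m=n-jk$. The block without a large index is $m-k,\dots,m-1$, and it governs the $k$ records of $w_m$. Integrating out $z_n,z_{n-1},\dots,z_{m-k+1}$ in turn gives
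$$\mathbb E[g(w_n);A_j]\le M^k\sum\int\prod_{i=m}^n g_i(w_i)\,d\lambda^{n-m+k}.$$
The sum is over the $k^j$ ways of choosing one index in each of the first $j$ blocks. Here $g_i=g_M$ at the chosen indices and $g_i=g$ elsewhere.

Group the factors by the residue of $i$ modulo $k$. Within a group they depend on disjoint sets of variables. Hölder's inequality for the $k$ groups therefore bounds the integral by $\prod_i\|g_i\|_k$; this is a simple case of Finner (1992). Consequently
$$\mathbb E g(w_n)\le M^k\Gamma\sum_{j\ge0}(k\eta\Gamma^{k-1})^j\le2M^k\Gamma. \qquad ∎$$

A class learned with span $k$ is thus $k$-polar, and Lemma 1 gives Theorem 1(a). For the smallest spans the condition is also sufficient.

**THEOREM 3.** *For any $\mu$ and any class, the following are equivalent:*

*(i) it is learned by a model of span 1, with some finite $\mathcal R$;*

*(ii) it is 1-polar;*

*(iii) it is learned by a model of span 0.*

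*Proof.* Theorem 2 shows that (i) implies (ii). If programs are drawn independently from $\pi$, their lives are independent and identically distributed with mean $U_1^\pi(f)$. The strong law gives $N_t/t\to1/U^\pi_1(f)$, so (ii) implies (iii). Clearly (iii) implies (i). ∎

In particular, making the new hypothesis agree with the stimulus just missed does not enlarge the family of learnable classes. Lemma 1 and Theorem 3 also prove Theorem 1(c) for $k\le2$.

### 3. Errors as Storage

The positive results rest on one idea. A learner with a good approximation to the target can deliberately reverse it on a small set. If that set is much larger than the set of genuine mistakes, the next error will probably fall there, and its location carries a message to the next program. Storing information through one's own actions is a known device in reinforcement learning (Peshkin, Meuleau, & Kaelbling, 1999). The difficulty here is to keep a growing message in circulation while also improving it.

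Throughout this section $\mu$ is nonatomic and $\mathcal C$ is a nonempty class of Assouad dimension less than $s$.

*Names.* Choose $s_0<s$ and $K\ge2$ such that every ball of radius $R$ in $\mathcal C$ is covered by $K(R/\varepsilon)^{s_0}$ balls of radius $\varepsilon$ centered in it. For small enough $r\in(0,1)$ there is a power of two $b=2^a$ with
$$K(3/r)^{s_0}\le b\le r^{-s}.$$
Attach concepts $\varphi_u\in\mathcal C$ to the finite words $u$ over $\mathbb Z_b$ as follows. The empty word receives any member of $\mathcal C$. The concepts $\varphi_{uc}$, for $c\in\mathbb Z_b$, lie in $\mathcal C\cap B(\varphi_u,r^{|u|})$ and are the centers of balls of radius $r^{|u|+1}/3$ covering that set.

Call $u$ *good* for $f\in\mathcal C$ if $e(\varphi_u,f)\le r^{|u|}$. The empty word is good, and every good word has a good one-letter extension.

*Zones.* Construct disjoint sets $Y_1,Y_2,\dots$ inductively. Consider the finite algebra generated by the earlier zones and the $\varphi_u$ with $|u|\le i$. From each atom outside the earlier zones, put the fraction $(i+1)^{-2}$ of its measure into $Y_i$. Since $\prod_{i\ge1}(1-(i+1)^{-2})=\frac12$,
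$$\mu(Y_i)\ge\tfrac12(i+1)^{-2}. \tag{2}$$
Let $f\in\mathcal C$, $|u|\le i$, and $D=\{\varphi_u\ne f\}$. Replacing $f$ by $\varphi_v$ for a good word $v$ of length $i$ shows that
$$\mu(D\cap Y_i)\le i^{-2}\mu(D)+2r^i. \tag{3}$$

*Guessing.* The *height* of a memory is the largest $i$ such that one of its stimuli lies in $Y_i$, or 1 if there is none. To *guess* is to choose one of the two constant programs by a fair coin. Both models below guess with probability $m^{-2}$ at height $m$. They also guess whenever their other instructions cannot be carried out. The reinforcement will depend only on the target and the current stimulus, so the memories form a Markov chain.

Let $G$ be the event that errors cease or the height tends to infinity.

**LEMMA 2.** *Suppose there are sets $A_1,\dots,A_k$ of positive measure, each contained in a zone, such that $G$ has probability at least $\frac12$ from every memory consisting of errors in $A_1,\dots,A_k$, in that order. Then the model learns the target.*

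*Proof.* After a guess, the next error lies in a given set $A$ with probability at least $\mu(A)/2$. So from any memory of height at most $I$, a run of $k$ guesses leads to a memory of the stated kind with probability bounded below by a positive number depending only on $I$ and the sets.

Outside $G$, the height is at most some $I$ infinitely often. The conditional probability of $G$ given the past then does not tend to zero. Lévy's zero-one law yields $\mathbb P(G)=1$.

On $G$, for each $I$, either errors cease or eventually every $k$ consecutive errors include one in $Z_I=\bigcup_{i>I}Y_i$. The stimuli fall in $Z_I$ with limiting frequency $\mu(Z_I)$. Hence $\limsup N_t/t\le k\mu(Z_I)$, and this bound tends to zero with $I$. ∎

*Proof of Theorem 1(b).* Take $s<k$. For the target $f$, choose an infinite word whose prefixes are all good, and write it in binary as $\xi_1\xi_2\cdots$. For a binary string $y$, let $\varphi_y$ be the concept named by its complete letters. Since $r\le2^{-a/s}$,
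$$e(\varphi_{\xi_1\cdots\xi_i},f)\le r^{-1}2^{-i/s}.$$
The teacher gives event $\xi_i$ after an error in $Y_i$, and event 0 outside the zones.

Divide $Y_i$ into $2^{\lfloor(i-1)/k\rfloor}$ cells of equal measure, labeled by the possible values of the bits $(y_{i-k},y_{i-2k},\dots)$ with positive indices. Suppose the stimuli in memory lie in $Y_{i-k+1},\dots,Y_i$, in that order. Their cells and reinforcing events together spell a string $y=y_1\cdots y_i$. Unless it guesses, the model constructs $\varphi_y$ and reverses it on the cell $A$ of $Y_{i+1}$ labeled $(y_{i+1-k},y_{i+1-2k},\dots)$.

Suppose $y=\xi_1\cdots\xi_i$, and let $D=\{\varphi_y\ne f\}$. The new program errs exactly on $A\triangle D$. By (2), its error falls outside $A$ with probability
$$\frac{\mu(D\setminus A)}{\mu(A\triangle D)}\le\frac{\mu(D)}{\mu(A)}=O\!\left(i^2\,2^{i/k-i/s}\right).$$
If the error falls in $A$, the memory spells $\xi_1\cdots\xi_{i+1}$. These probabilities and the guessing probabilities are summable over $i$. Lemma 2 therefore applies to the correctly labeled cells of any $k$ sufficiently late consecutive zones. ∎

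With plain reinforcement, the next letter has to be found from genuine mistakes, each of which displaces part of the message. A parity check repairs the loss.

*Proof of Theorem 1(c) for $k\ge3$.* Take $s<k-1$. I first describe a procedure that has its own storage, and then show how an erasure model follows it.

Divide the positive integers, called *steps*, into consecutive *stages* $j=1,2,\dots$. Stage $j$ has one *phase* of $j^4$ steps for each letter $c\in\mathbb Z_b$. For large $j$, its steps satisfy $2j\le i\le bj^5$. The state during stage $j$ consists of a word $u$ of length $j-1$ and $b$ counters, each at most $j^4$.

Cut $u$ into groups of $k-1$ letters, ignoring an incomplete last group, and append to each group its sum modulo $b$. For each of the $k$ positions, the list of letters in that position is a *share*. Any $k-1$ shares determine all the groups they have in common.

The *message* at step $i$ consists of the counters before that step, the last $k$ letters of $u$, and share number $i\bmod k$. There are at most
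$$(j^4+1)^b\,b^{\,k+j/(k-1)}$$
possible messages. Because $b^{1/(k-1)}r<1$, inequality (2) lets us assign them disjoint cells in $Y_i$, each of measure $j^3r^j$, once $j$ is large.

At step $i$, in phase $c$, the procedure uses $\varphi_{uc}$ reversed on the cell $A$ of the current message, and waits for an error. An error outside $Y_i$ is a *stray* and adds one to counter $c$. At the end of a stage, the first letter with the smallest counter is appended to $u$ and the counters are cleared.

Suppose $u$ is good, and put $D=\{\varphi_{uc}\ne f\}$. Then $\mu(D)\le2r^{j-1}$, and (3) gives $\mu(D\cap Y_i)=O(i^{-2}r^j)$. The error set $A\triangle D$ has measure $(1+o(1))j^3r^j$. So, uniformly in the past,
$$\mathbb P(\text{stray})=j^{-3}\big(r^{-j}\mu(D)+o(1)\big),\qquad \mathbb P(\text{error in }Y_i\setminus A)=O(i^{-2}). \tag{4}$$
Consider three kinds of mishap, as long as the word remains good.

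1. An error falls in $Y_i\setminus A$. This has probability $O(i^{-2})$ at step $i$.
2. Two strays occur among $k$ consecutive steps. This has probability $O(j^{-6})$ per step, hence $O(j^{-2})$ in stage $j$.
3. The extended word is not good. Some letter has $\mu(D)\le r^j/3$, and hence stray probability at most $0.4j^{-3}$ throughout its phase. A letter giving a word that is not good has stray probability at least $0.9j^{-3}$. Compare the counters with binomial variables and with the threshold $0.6j$. Chernoff's bound shows that this mishap has probability exponentially small in $j$.

All three bounds are summable.

In the absence of mishaps, the last $k$ errors determine the state. The latest step $i$ is the unique integer for which at least $k-1$ of the remembered stimuli lie in the corresponding zones $Y_{i-k+1},\dots,Y_i$. Uniqueness follows from $2(k-1)>k$. This also identifies the stray, if there is one.

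The other records supply at least $k-1$ different shares, from at most two consecutive stages. They determine the word at the latest step that was not a stray, except for at most $k-1$ final letters. The message of that step supplies these letters and the counters. That step is $i-1$ or $i$, and we know whether each of the two was a stray. The state before step $i+1$ can therefore be computed.

The model performs this reconstruction and, unless it guesses, carries out step $i+1$. Its guessing probability there is at most $(i-1)^{-2}$. Let $A_1,\dots,A_k$ be the cells for the first $k$ steps of a late stage, with a good word and zero counters. Omitting these $k$ steps from the first phase does not affect the Chernoff estimate. If the stage is late enough, then with probability at least $\frac12$ no mishap or guess ever follows, and the height tends to infinity. Lemma 2 completes the proof. ∎

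### 4. The Cost of Plain Reinforcement

The record spent on the parity check cannot in general be saved. The example is a list of arbitrary answers for categories of decreasing frequency. A genuine mistake about one category reveals nothing about the other answers, yet it takes up a place in memory.

*Proof of Theorem 1(d).* A model of span 1 is a special case of one of span 2, so assume $k\ge2$ and $d>k-1$. Put $q=2^{-1/d}$, and partition $X$ into sets $X_0,X_1,\dots$ with $\mu(X_j)=(1-q)q^j$. Let $\mathcal C$ consist of the concepts constant on every $X_j$. Two members that first differ on $X_j$ are at distance between $(1-q)q^j$ and $q^j$. Thus both dimensions of $\mathcal C$ equal $d$.

Fix a plain model of span $k$, and numbers
$$k-1<\beta<\alpha<d'<d.$$
Write $\mu_j=\mu(\cdot\mid X_j)$. For a small $\gamma\in(0,\frac12)$, call an error in $X_j$ *gross* if the program making it satisfies $\int|h-f|\,d\mu_j\ge\gamma$. Let $F_f(w,t)$ be the probability of at most $\delta\log t$ gross errors in $t$ trials, starting from memory $w$ with target $f$. The constants $\gamma$ and $\delta$ are chosen in the first step.

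*Step 1: choosing the target.* Choose the values of $f$ on the $X_j$ by independent fair coins, and fix any $w$. Condition on the sequence of categories presented. At the first presentation of $X_j$, its value is independent of the history, since reinforcement is plain. If the current program has mean $v$ on $X_j$, a gross error has probability
$$\tfrac12\left(v\mathbf 1_{\{v\ge\gamma\}}+(1-v)\mathbf 1_{\{1-v\ge\gamma\}}\right)\ge\tfrac12(1-\gamma).$$

Let $J=\lfloor(1-\varepsilon)d\log_2t\rfloor$. All of $X_0,\dots,X_J$ appear in $t$ trials, except with probability at most $(J+1)\exp(-(1-q)t^\varepsilon)$. When they all appear, the number of gross errors stochastically dominates a binomial variable with parameters $J+1$ and $(1-\gamma)/2$. For $0<\theta<1$, this variable is at most $\delta\log t$ with probability at most
$$\theta^{-\delta\log t}\left(\tfrac{1+\gamma}2+\theta\right)^{J+1}.$$
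Choose $\varepsilon,\gamma,\theta$ small and then $\delta$ small. The average of $F_f(w,t)$ over $f$ is then $O(t^{-d'})$, uniformly in $w$.

Define a finite measure $\sigma$ on memories. It has a unit mass at the blank memory. Its other part is $\mu^{k-1}\times\sum_j(j+1)^{-2}\mu_j$ on the $k$ stimuli, times counting measure on their labels. Since $\sigma$ does not depend on $f$ and $\alpha<d'$, we can fix $f\in\mathcal C$ such that
$$\sum_{t=2,4,8,\dots}t^\alpha\log t\int F_f(w,t)\,\sigma(dw)<\infty. \tag{5}$$

*Step 2: the memory after a gross error.* Cut the sequence of trials into blocks, ending a block at every $k$th gross error. Let $S_n$ be the length of block $n$, and $W_n$ the memory at its end. Put $S_0=1$, with $W_0$ blank. I claim that there is a constant $K\ge1$ such that, from any starting memory, for all $L\ge1$ and measurable $\psi\ge0$,
$$\mathbb E[\psi(W_1);S_1\le L]\le KL^\beta\int\psi\,d\sigma. \tag{6}$$

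Regard $\psi$ as a function of $k$ stimuli labeled by $f$. Put $I_j=\int\psi\,d(\mu^{k-1}\times\mu_j)$, and consider the contribution from blocks ending in $X_j$. It can be bounded in two ways.

First, the stimuli of $W_1$ are $k$ of the first $L$ stimuli presented. Summing over their possible trial numbers bounds the contribution by $L^kq^jI_j$.

Second, condition on the history before the block's last trial and on that trial being a gross error in $X_j$. Its stimulus has density at most $1/\gamma$ with respect to $\mu_j$. Integrate it out, and then sum over the trial numbers of the other $k-1$ stimuli. This gives the bound $\gamma^{-1}L^{k-1}I_j$.

Finally,
$$\min(\gamma^{-1},Lq^j)=O\big((1+\log L)^2(j+1)^{-2}\big),$$
as one sees by separating the cases $Lq^{j/2}\le1$ and $Lq^{j/2}>1$. Summing over $j$ proves (6), because $\beta>k-1$.

*Step 3: the lengths of blocks.* Choose $\Lambda>1$, and then a power of two $t_0\ge2$, so large that
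$$k\left(1+\frac{\log4t}{\log\Lambda}\right)\le\delta\log t\qquad(t\ge t_0).$$
Call an index $\ell\ge1$ *calm* if $S_\ell\le\Lambda S_{\ell-1}$, and call 0 calm as well. Put $M_n=\max_{0\le\ell\le n}\mathbb E S_\ell^\alpha\ge1$, and suppose inductively that $M_{n-1}$ is finite.

Suppose $S_n>t\ge t_0$ and $S_{n-1}<4t$. Let $\ell$ be the last calm index below $n$. Then $S_{n-1}\ge\Lambda^{n-1-\ell}$, so $k(n-\ell)\le\delta\log t$. Block $n$ does not end within the $t$ trials following block $\ell$. Those trials therefore contain at most $\delta\log t$ gross errors.

For $1\le\ell<n$, apply (6) at the end of block $\ell-1$ with $L=\Lambda S_{\ell-1}$. This gives
$$\mathbb E[F_f(W_\ell,t);\ \ell\text{ calm}]\le K\Lambda^\beta M_{n-1}^{\beta/\alpha}\int F_f(w,t)\,\sigma(dw).$$
The same holds for $\ell=0$, because of the mass at the blank memory. There are at most $\delta\log t$ possible values of $\ell$. The Markov property now yields
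$$\mathbb P(S_n>t,\ S_{n-1}<4t)\le\delta\log t\cdot K\Lambda^\beta M_{n-1}^{\beta/\alpha}\int F_f(w,t)\,\sigma(dw). \tag{7}$$

Pointwise, even if $S_n$ is infinite,
$$S_n^\alpha\le(S_{n-1}/2)^\alpha+t_0^\alpha+\sum_{t=t_0,2t_0,4t_0,\dots}(2t)^\alpha\,\mathbf 1_{\{S_n>t,\ S_{n-1}<4t\}}.$$
Taking expectations and using (5) and (7), we obtain
$$\mathbb E S_n^\alpha\le2^{-\alpha}M_{n-1}+t_0^\alpha+K'M_{n-1}^{\beta/\alpha},$$
with $K'$ independent of $n$. Since $\beta<\alpha$, the sequence $M_n$ is bounded. Since $\alpha>1$, so is $\mathbb E S_n$. Every block contains an error, and hence $\mathbb E T_n=O(n)$. ∎

### 5. Perceptrons and Register Machines

Consider the perceptron concepts $\{x:A\cdot x>0\}$, with $A\neq0$ and $x$ uniform on the unit sphere of $\mathbb R^{d+1}$. Their distance is proportional to the angle between the weight vectors, so the class is a $d$-dimensional sphere.

For $d=1$, the uniform distribution on the class has infinite 1-potential everywhere, and blind resampling learns every member. For $d\ge2$, Theorem 1 shows that a learner who loses its weights at each error must remember at least $d$ errors. It suffices to remember $d+1$ with two kinds of negative reinforcement, or $d+2$ with one.

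For register machines, let $X$ be the set of words over a finite alphabet with at least two letters. Let the length be geometrically distributed, with rational parameter, and let words of equal length be equally likely. Suppes additionally balances instances against noninstances; I continue to keep $\mu$ fixed.

Call a model *effective* if its programs are constructed and run by probabilistic algorithms that stop with probability one. Interruption as in Axiom E3 is one way to make the runs stop.

**THEOREM 4.** *For this distribution, every effective erasure model, of any finite span and with any finite $\mathcal R$, fails on some recursive concept.*

*Proof.* We may assume that the span $k$ is positive. The prior $\pi$ can be sampled effectively, and I use the usual diagonal argument against a computable measure. List the words $x_1,x_2,\dots$ by length. Then $\mu(x_N)$ is nonincreasing and bounded below by an inverse polynomial in $N$. Put
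$$P_N=\int\prod_{n\le N}\big(1-|h(x_n)-f(x_n)|\big)\,\pi(dh),\qquad P_0=1.$$
This is a computable real, uniformly in the first $N$ values of $f$. The two choices of $f(x_N)$ give values of $P_N$ that sum to $P_{N-1}$. We can therefore define $f$ recursively so that $P_N<(2/3)^N$ for all $N\ge1$.

If $e(h,f)\le\mu(x_N)/2$, then $\sum_{n\le N}|h(x_n)-f(x_n)|\le\frac12$, so the product above is at least $\frac12$. Hence
$$\pi\{h:e(h,f)\le\mu(x_N)/2\}\le2(2/3)^N.$$
Exponential decay dominates every power of $1/\mu(x_{N+1})$. Thus $U_k^\pi(f)<\infty$, and Theorem 2 applies. ∎

### 6. What Remains Open

Theorem 3 settles spans 0 and 1 completely. For larger spans I have not decided what happens in general at the critical dimensions, and the exact span needed for perceptron concepts is still open. The positive results of Section 3 also leave a gap for classes whose Hausdorff and Assouad dimensions differ. They give no rate of learning. The models constructed there show that the bounds are sharp, and are not offered as accounts of how organisms learn.

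The negative results make no assumption of plausibility and, apart from Theorem 4, none of computability. Suppes argued from the rate of learning that a learner must build on what it has already mastered. They give a further reason. When every error erases the program, a fixed memory of errors and finitely many kinds of correction confine learning to classes of bounded dimension, however many trials are allowed.
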